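# Targeted Learning of Adaptively Chosen Smooth Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one i.i.d. sample of size $n$ is used to estimate $k\ge2$ parameters in turn, each chosen after the earlier estimates have been seen. Suppose also that an independent initial density estimate is available, that the ratio of the true density to it has a known bound, and that this ratio lies within a known $L_2$ distance $r$ of one. For one prespecified parameter with a bounded gradient and a second order remainder, targeting gives an error of order $n^{-1/2}+r^2$. We construct substitution estimators that attain this rate, up to a factor $\log^3k$, for all $k$ such parameters at once and however they are chosen. This holds at any fixed confidence level once $n$ exceeds a constant times $\log^4k$, and it requires no entropy or Donsker condition. For a nonatomic initial estimate and $n^{-1/2}\le r\le1/2$, the rate is minimax up to the logarithmic factor.

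We also show that the efficient influence curve equation has to be given up to reach this rate. At $r=n^{-1/4}$ and $k>n^{1/3}$, no procedure can always stay within $o(n^{-5/12})$ of both the truth and the usual one-step estimates. Finally, with no initial estimate and no assumption on the distribution, we estimate $k$ adaptively chosen bounded means to accuracy $\alpha$, at fixed confidence, from $O(\alpha^{-2}\log^6k+k^3\log k)$ observations. The standard bound $\sqrt k/\alpha^2$ of adaptive data analysis is therefore not optimal when $\alpha$ is small.

## 1 Introduction

Consider i.i.d. observations $O_1,\ldots,O_n$ with distribution $P_0$ and density $p_0$. Write $P_n$ for their empirical distribution and $Pf=\int f\,dP$. Let $\hat p$ be a density estimate computed from separate data, which we treat as fixed. For a pathwise differentiable parameter $\Psi$ with gradient $D$ at $\hat p$,

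$$\Psi(p_0)=\Psi(\hat p)+P_0D+R,$$

where $R$ is typically of order $r^2$ if $\hat p$ has error $r$. The targeted maximum likelihood estimator (targeted MLE) of van der Laan and Rubin (2006) removes the term $P_0D$ by moving $\hat p$ along a submodel with score $D$. Under regularity conditions its error is of order $n^{-1/2}+r^2$.

This guarantee concerns a parameter named in advance. The program of van der Laan and Rubin goes further. In their Sections 8, 11 and 12, the directions and parameters to be targeted are found by searching on the same sample. Applied work does the same, since one subgroup effect suggests the next, and the estimated value of one treatment rule suggests a revised rule. The guarantee then fails. The targeted MLE of a mean is the sample mean, and after $k\le n$ adaptive choices a sample mean can be wrong by $\sqrt{k/n}$ (Dwork et al., 2015a).

We ask how much accuracy must be lost when the targets are chosen in this way, and we show that only logarithmic factors must be lost. Assume that $p_0\le L\hat p$ and $\|p_0/\hat p-1\|_{L_2(\hat P)}\le r$, with $L$ and $r$ known. Let an analyst choose parameters $\Psi_1,\ldots,\Psi_k$ with uniformly bounded gradients and second order remainders, using all earlier answers. At any fixed confidence level, and for $n$ larger than a constant times $\log^4k$, Theorem 2 gives densities $p_t^*$ with

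$$\max_{t\le k}|\Psi_t(p_t^*)-\Psi_t(p_0)|\le C(\log k)^3\,(n^{-1/2}+r^2).$$

Thus the familiar rate $r=n^{-1/4}$ supports polynomially many adaptively chosen parameters at the root-$n$ rate, up to logarithms. The table compares this with earlier methods, omitting logarithms.

| Method | Error for $k$ adaptively chosen parameters |
|---|---|
| A new subsample for each parameter | $\sqrt{k/n}+r^2$ |
| Independent noise added to each estimate | $k^{1/4}/\sqrt n+r^2$ |
| Private multiplicative weights started at $\hat p$ | $(r/n)^{1/3}+r^2$ |
| This article | $n^{-1/2}+r^2$ |

The second and third rows come from Bassily et al. (2016). In the third, the initial divergence $r^2$ takes the place of the logarithm of the size of the sample space.

The construction rests on three ideas.

1. One sample can imitate a sequence of independent experiments, provided that no direction in the space of scores is measured too often.
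2. When a fit is found to be biased in some direction, that direction is targeted anew at a higher level. The dimension falls geometrically with the level, so that no direction is refitted often.
3. The search for bias would itself use up the sample. We use a separate screening sample to skip the checks whose outcome is already clear. With high probability this changes no answer, so the analyst learns essentially nothing about the screening sample.

### 1.1 Organization of this article.

Section 2 defines the problem and the estimator. Section 3 proves that one sample can imitate independent Gaussian measurements. Section 4 bounds the number of targeting steps and the information they consume. Section 5 derives the main theorem, together with versions for an arbitrary starting density and for no starting density. Section 6 gives the lower bounds. Section 7 treats subgroup effects and treatment rules, and Section 8 is a discussion.

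### 1.2 Overview of related literature.

Hubbard et al. (2016) treat data adaptive target parameters by defining the parameter on one part of the sample and estimating it on another. Undersmoothing (van der Laan et al., 2019) and kernel based targeting (Cho et al., 2024) give one fit that is efficient for many parameters under regularity conditions. These guarantees do not cover an unrestricted sequence of adaptive choices. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) show that second order error cannot be avoided for standard parameters when only the accuracy of the initial estimate is known.

Adaptive estimation of bounded means was studied by Dwork et al. (2015a). The best general bounds known to us are, up to logarithms, those of Bassily et al. (2016), who use differential privacy and the algorithm of Hardt and Rothblum (2010). They require about $\sqrt k/\alpha^2$ observations on an unrestricted sample space; see also Blanc (2023). On such spaces about $\sqrt k$ observations are needed even for constant accuracy (Hardt and Ullman, 2014; Steinke and Ullman, 2015). The dependence on $\alpha$ in the upper bounds is known to be optimal for restricted procedures: those that satisfy post hoc generalization (Nissim et al., 2018), and those that are accurate for the sample as well as the population (Lyu and Talwar, 2025). Our procedure belongs to neither class.

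Several ingredients are borrowed. Splitting a Gaussian observation into independent pieces by adding noise is known as data fission (Rasines and Young, 2023; Leiner et al., 2025). Checking a public estimate against a noisy threshold is the idea of the reusable holdout (Dwork et al., 2015b). Charging the cost of the checks to the rejections is related to the technique of Cohen and Lyu (2023). We also use Lindeberg's replacement method, the Rademacher–Menshov dyadic decomposition, and the trace argument of Ahlswede and Winter (2002). To our knowledge, the adaptive simulation in Lemma 1, the screened hierarchy of targeted fits, and the resulting upper bounds are new.

## 2 Sequentially targeted estimators.

Put $\chi(p)=\|p/\hat p-1\|_{L_2(\hat P)}$ and

$$\mathcal M(L,r)=\{p:\ p\le L\hat p,\ \chi(p)\le r\}.$$

Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and all strategies are assumed measurable.

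**Definition 1** *A real parameter $\Psi$ is smooth at $\hat p$, with gradient $D$, if $\hat PD=0$, $|D|\le1$, and*

$$|\Psi(p)-\Psi(\hat p)-PD|\le\chi(p)^2\quad\text{for all densities }p\le L\hat p. \tag{1}$$

Other constants in these bounds are handled by rescaling $\Psi$.

In each of at most $k$ rounds, an *analyst* submits a smooth parameter $\Psi_t$ with its gradient $D_t$ and receives an estimate. The analyst may use the earlier answers and a random seed that is independent of the sample. The strategy is otherwise arbitrary, and it may depend on $P_0$.

### 2.1 Reduction to means.

We first solve a problem about means. In round $t$ the analyst supplies a function $f_t$ with $|f_t|\le1$, together with the entries $K_{t1},\ldots,K_{tt}$ of a symmetric matrix $K$. Regard $\mathbb R^t$ as a subspace of $\mathbb R^k$, with coordinate vectors $e_1,\ldots,e_t$. For $v,w\in\mathbb R^t$ write

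$$f_v=\sum_jv_jf_j,\qquad \theta(v)=P_0f_v,\qquad \langle v,w\rangle=v^\top Kw,\qquad \|v\|^2=\langle v,v\rangle .$$

Let $L\ge1$ and $0<r\le\infty$. We call the analyst *$(L,r)$-admissible* if, whatever answers are given, for all $t$ and all $v\in\mathbb R^t$,

$$|v|^2\le\|v\|^2,\qquad \|e_t\|\le2,\qquad P_0f_v^2\le L\|v\|^2,\qquad |\theta(v)|\le r\|v\|. \tag{2}$$

The last condition is void when $r=\infty$. Orthogonality and projections in $\mathbb R^t$ always refer to $K$.

If $p_0\in\mathcal M(L,r)$, then (2) holds for

$$f_t=D_t,\qquad K_{tj}=\hat P(f_tf_j)+I(t=j). \tag{3}$$

Indeed, $P_0f_v^2\le L\hat Pf_v^2$, and the Cauchy–Schwarz inequality applies to $\theta(v)=\hat P\{(p_0/\hat p-1)f_v\}$.

### 2.2 Measuring a direction.

Take four disjoint subsamples of size $N=\lfloor n/4\rfloor$. The first is the *screening sample*, with empirical distribution $\tilde P$. The second has empirical distribution $P_N$. The last two form pairs $(X_i',X_i'')$.

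The *generator* receives functions $u_1,u_2,\ldots$ one at a time. With $u$ the vector of functions received so far, it forms

$$U_i=\frac{u(X_i')-u(X_i'')}{\sqrt2},\qquad \hat\Sigma=\frac1N\sum_{i=1}^NU_iU_i^\top,\qquad \Gamma=4I-\hat\Sigma .$$

If the arrival of $u_j$ makes $\hat\Sigma\preceq3I$ fail, then $u_j$ and all later functions are replaced by zero. Hence $\Gamma\succeq I$ always. The generator returns

$$y_j=\sqrt N\,P_Nu_j+\zeta_j .$$

Here $\zeta_j$ is drawn from the conditional law of the last coordinate of a $N(0,\Gamma)$ vector, given that the earlier coordinates equal $\zeta_1,\ldots,\zeta_{j-1}$. The correlations of the added noise are designed to cancel those of the sampling errors.

Fix $\delta\in(0,1/2]$ and set

$$\ell=2\log(4k/\delta),\quad J=\lfloor\log_2k\rfloor+2,\quad B=801\ell,\quad \sigma=2\sqrt{LB/N},\quad s=\sigma\sqrt{2\ell}.$$

Then $\ell\ge4$ and $J\le\min(\ell,2k)$. Choose a threshold $\tau\ge(\ell+1)s$ and set

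$$d=\min(k,\,4r^2/\tau^2),\qquad m=\lceil202(d+\ell)\rceil .$$

To *measure* a vector $w$, pass $f_w/\sqrt{LB}$ to the generator and multiply its output by $\sqrt{LB/N}$. Call the result $Y(w)$. Every call is a new measurement. The *budget* allows at most $m$ measurements, and requires the measured vectors $w_1,w_2,\ldots$ to satisfy

$$\sum_j\langle w_j,v\rangle^2\le B\|v\|^2\quad\text{for all }v. \tag{4}$$

If a measurement would exceed the budget, the algorithm halts and answers zero from then on.

### 2.3 The algorithm.

The algorithm maintains subspaces $S_0\supset S_1\supset\cdots\supset S_J$ and, on each $S_i$, a linear functional $b_i$ that estimates $\theta$. In round $t$ we have $S_0=\mathbb R^t$ and $b_0=0$. The other subspaces start at $\{0\}$ and can only grow. Let $\Pi_i$ be the projection onto the current $S_i$.

**Definition 2** *In round $t$, put $v_0=e_t$ and perform the following steps for $i=0,\ldots,J-1$.*

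1. *Let $w=v_i-\Pi_{i+1}v_i$. If $w=0$, go to step 5. Otherwise draw a new standard exponential variable $Z$.*
2. *(Screen.) If $|\tilde Pf_w-b_i(w)|+sZ<2\tau-2s$, accept $w$ and go to step 5.*
3. *(Check.) Measure $w$. If $|Y(w)-b_i(w)|+sZ<2\tau$, accept $w$ and go to step 5. Otherwise reject $w$.*
4. *(Target.) Add $q=w/\|w\|$ to $S_{i+1}$. Measure $q$, and extend $b_{i+1}$ by $b_{i+1}(q)=Y(q)$.*
5. *Put $v_{i+1}=\Pi_{i+1}v_i$.*

*The answer in round $t$ is*

$$a_t=\sum_{i=0}^{J-1}b_i(v_i-v_{i+1}).$$

Note that $v_i-v_{i+1}$ is either zero or an accepted vector. The vectors rejected at a given level are mutually orthogonal, and every vector formed in step 1 has norm at most 2.

### 2.4 Remarks about the algorithm.

For orthonormal scores $q_j$, the closed form update in Example 2 of van der Laan and Rubin (2006) is $(1+\sum_j\epsilon_jq_j)\hat p$ with $\epsilon_j=P_nq_j$. Each $b_i$ with $i\ge1$ is an update of this kind, with noise in the coefficients and with the ridge term in (3). Level 1 corrects the initial density, level 2 corrects the overfitting that the analyst has found in level 1, and so on. The ridge term keeps linear combinations of the gradients bounded.

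Given the entries of $K$ and the values of the $f_t$ on the sample, the algorithm uses a number of arithmetic operations and random draws that is polynomial in $n$ and $k$.

## 3 One sample imitates independent Gaussian measurements.

An *adaptive design* of length $m\ge2$ is a sequence of functions $u_j(\cdot)=u_j(\cdot\,;y_1,\ldots,y_{j-1})$. Its *ideal law* is the law of $y=(y_1,\ldots,y_m)$ when

$$y_j=\sqrt N\,P_0u_j+2\xi_j,\qquad \xi_1,\ldots,\xi_m\ \text{i.i.d. }N(0,1).$$

**Lemma 1** *Suppose that for every $y\in\mathbb R^m$,*

$$P_0uu^\top\preceq I,\qquad \sup_x|u(x)|^2\le m. \tag{5}$$

*Then the law of the generator's output is within total variation distance $Cm\log m/\sqrt N$ of the ideal law.*

**Proof.** We may assume $m^2\le N$. We use one standard fact repeatedly. If each $\xi_j$ is standard normal given the past, and $z_j$ is predictable with $\sum z_j^2\le v$, then $\sum z_j\xi_j$ is sub-Gaussian with variance parameter $v$. In particular its fourth moment is at most $Cv^2$.

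In Steps 1 to 3 we condition on the pairs $(X_i',X_i'')$, and $u$ denotes the design after any replacements by zero. It still satisfies (5). Let $\Sigma$ be the covariance matrix of $u$ under $P_0$, and let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. Note that $u$, $\Sigma$ and $\Gamma$ are functions of $y$.

*Step 1: a Taylor expansion.* For a finite signed measure $W$ define

$$q_W(y)=\varphi_\Gamma\big(y-\sqrt NP_0u-Wu\big).$$

The leading $j\times j$ block of $\Gamma$ depends only on $y_1,\ldots,y_{j-1}$. So $q_W$ is a product of conditional normal densities, and is a probability density. The output of the generator has density $Eq_{W_N}$, where $W_N=\sqrt N(P_N-P_0)$.

Write $\Gamma=RR^\top$ for the lower triangular Cholesky factorization, and put

$$\xi=R^{-1}\big(y-\sqrt NP_0u-Wu\big),\qquad g(x)=R^{-1}\{u(x)-P_0u\}.$$

Under $q_W$, each $\xi_j$ is standard normal given the past, and $g_j$ is predictable. Since $\Gamma\succeq I$,

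$$|g(x)|^2\le4m,\qquad P_0gg^\top\preceq I. \tag{6}$$

For $h=\sum_ia_i(\delta_{x_i}-P_0)$ and $z=\sum_ia_ig(x_i)$ we have

$$q_{W+\lambda h}=q_W\exp\big(\lambda z^\top\xi-\lambda^2|z|^2/2\big).$$

The $p$-th derivative in $\lambda$ is $q_{W+\lambda h}\,H_p\big(z^\top(\xi-\lambda z),|z|^2\big)$, where

$$H_1(M,V)=M,\quad H_2=M^2-V,\quad H_3=M^3-3MV,\quad H_4=M^4-6M^2V+3V^2 .$$

Under $q_{W+\lambda h}$ the coordinates of $\xi-\lambda z$ are conditionally standard normal. Hence, if $|z|^2\le v$ for all $y$, the fourth derivative has $L_1(dy)$ norm at most $Cv^2$, and

$$\Big\|q_{W+h}-q_W\Big\{1+\sum_{p=1}^3\frac{H_p(z^\top\xi,|z|^2)}{p!}\Big\}\Big\|_1\le Cv^2. \tag{7}$$

*Step 2: the cubic term.* Put

$$M_j(x)=\sum_{i\le j}g_i(x)\xi_i,\qquad V_j(x)=\sum_{i\le j}g_i(x)^2,\qquad A_j=M_j^2-V_j .$$

We claim that under every $q_W$,

$$E\{P_0H_3(M_m,V_m)\}^2\le Cm^2\log^2m. \tag{8}$$

The $j$-th increment of $P_0H_3(M_j,V_j)$ equals

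$$3P_0(A_{j-1}g_j)\,\xi_j+3P_0(M_{j-1}g_j^2)\,(\xi_j^2-1)+P_0(g_j^3)\,(\xi_j^3-3\xi_j).$$

These are martingale differences, so the left side of (8) is

$$E\sum_j\Big[9\{P_0(A_{j-1}g_j)\}^2+18\{P_0(M_{j-1}g_j^2)\}^2+6(P_0g_j^3)^2\Big].$$

Because $P_0g_j^2\le1$, the Cauchy–Schwarz inequality and (6) give

$$\sum_j(P_0g_j^3)^2\le\sum_jP_0g_j^4\le16m^2,\qquad \sum_j\{P_0(M_{j-1}g_j^2)\}^2\le4m\,P_0\max_jM_j^2 .$$

By Doob's inequality the last expression has mean at most $Cm^2$.

For the remaining sum, note that $A_j$ is a martingale with values in $L_2(P_0)$, with $A_0=0$ and $EP_0A_m^2\le Cm^2$. Let $A_I$ be its increment over a dyadic block $I\subset\{1,\ldots,m\}$. There are $\Lambda=\lfloor\log_2m\rfloor+1$ block lengths, and each $A_{j-1}$ is a sum of at most $\Lambda$ such increments. By (6), on every path, $\sum_j\{P_0(ag_j)\}^2\le P_0a^2$ for all $a\in L_2(P_0)$. Therefore

$$\sum_j\{P_0(A_{j-1}g_j)\}^2\le\Lambda\sum_I\sum_j\{P_0(A_Ig_j)\}^2\le\Lambda\sum_IP_0A_I^2 .$$

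Increments over different blocks of one length are orthogonal in expectation. The right side thus has mean at most $\Lambda^2EP_0A_m^2$, which proves (8).

*Step 3: doubling the sample.* For $N'\ge N$ and independent $X,X^*\sim P_0$, let

$$h_1=\frac{\delta_X-P_0}{\sqrt{N'}},\qquad h_2=\frac{\delta_X+\delta_{X^*}-2P_0}{\sqrt{2N'}} .$$

Both satisfy (7) with $v=8m/N'$. For fixed $y$, the term $H_p(z^\top\xi,|z|^2)$ is a homogeneous polynomial of degree $p$ in $z$. The two versions of $z$ have mean zero and equal covariance, so the terms with $p=1,2$ have equal means. The cubic terms have means $N'^{-3/2}P_0H_3(M_m,V_m)$ and $2^{-1/2}$ times this. By (7) and (8), for every $W$,

$$\|Eq_{W+h_1}-Eq_{W+h_2}\|_1\le C\Big(\frac{m\log m}{N'^{3/2}}+\frac{m^2}{N'^2}\Big).$$

The empirical process $W_{N'}$ of $N'$ observations is a sum of $N'$ independent copies of $h_1$. Likewise $W_{2N'}$ is a sum of $N'$ independent copies of $h_2$. Replacing the copies one at a time gives

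$$\|Eq_{W_{N'}}-Eq_{W_{2N'}}\|_1\le Cm\log m/\sqrt{N'} .$$

For fixed $y$, the central limit theorem shows that as $N'\to\infty$,

$$Eq_{W_{N'}}(y)\to q^\circ(y)=\varphi_{\Gamma+\Sigma}\big(y-\sqrt NP_0u\big).$$

Summing over $N'=N,2N,4N,\ldots$ and using Fatou's lemma, we obtain

$$\|Eq_{W_N}-q^\circ\|_1\le Cm\log m/\sqrt N. \tag{9}$$

*Step 4: the estimated covariance.* Let $q^*$ be the ideal density, and draw $y$ from $q^*$ independently of the pairs. From now on $u$ is the original design, $\xi=(y-\sqrt NP_0u)/2$, and $F=(\Sigma-\hat\Sigma)/4$.

On the event $\|F\|_{\rm op}\le1/4$, no function is replaced by zero and $\Gamma+\Sigma=4(I+F)$. On this event,

$$\log\frac{q^*}{q^\circ}=\tfrac12\log\det(I+F)+\tfrac12\xi^\top\{(I+F)^{-1}-I\}\xi\le\tfrac12|\operatorname{tr}F|+\tfrac12|\xi^\top F\xi|+|F\xi|^2 .$$

Given $y$, the matrix $-4F$ is a centered average of $N$ independent matrices $U_iU_i^\top$, with $|U_i|^2\le2m$ and $EU_iU_i^\top\preceq I$. Consequently

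$$E\|F\|_{\rm HS}^2+E(\operatorname{tr}F)^2+E|F\xi|^2\le\frac{Cm^2}N,\qquad E(\xi^\top F\xi)^2\le\frac{E(U_1^\top\xi)^4}N\le\frac{Cm^2}N .$$

For the last inequality, condition on the first pair, so that the coordinates of $U_1$ are predictable. By Markov's inequality, $\|F\|_{\rm op}>1/4$ has probability at most $Cm^2/N$. Since $(1-x)_+\le\{\log(1/x)\}_+$, it follows that

$$E\int(q^*-q^\circ)_+\,dy\le Cm/\sqrt N .$$

Together with (9), this proves the lemma. □

## 4 The number of targeting steps and the information they consume.

Fix an $(L,r)$-admissible analyst. We first study a *reference algorithm*, which differs from Definition 2 in three ways. It omits the screening step, it has no budget, and every measurement is exactly $Y(w)=\theta(w)+\sigma\xi$ with a new standard normal $\xi$. It does not use the sample at all.

The reference algorithm makes at most $kJ$ checks and $2kJ$ measurements. Let $G$ be the event that all its measurement errors are at most $s$ in absolute value and all its variables $Z$ are at most $\ell$. Then

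$$\Pr(G^c)\le3kJe^{-\ell}.$$

For a check of $w$ at level $i$, write $\mu=\theta(w)-b_i(w)$.

**Result 1** *On $G$, the reference algorithm has $\dim S_1\le d$, makes at most $2d$ rejections, and satisfies $\max_t|a_t-P_0f_t|\le3J\tau$.*

**Proof.** On $G$, a rejection implies $|\mu|\ge2\tau-s-s\ell\ge\tau$, and an acceptance implies $|\mu|\le2\tau+s\le3\tau$.

Let $d_i$ be the final dimension of $S_i$. The normalized vectors rejected at level $i$ are $d_{i+1}$ orthonormal elements of $S_i$. At each of them, $\theta-b_i$ is at least $\tau/2$ in absolute value, and this value does not change when $b_i$ is later extended.

The squared norm of the functional $\theta-b_i$ on the final $S_i$ is at most $r^2$ for $i=0$. For $i\ge1$ it is at most $d_is^2$, because $b_i$ was measured on an orthonormal basis. Bessel's inequality gives

$$d_1\le4r^2/\tau^2,\qquad d_{i+1}\le4d_is^2/\tau^2\le d_i/2\quad(i\ge1).$$

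Also $d_1\le k$. Hence $d_1\le d$, $\sum_{i\ge1}d_i\le2d$, and $d_J\le k2^{-(J-1)}<1$.

It follows that $v_J=0$ in every round. So $e_t$ is a sum of at most $J$ accepted vectors, each of which contributes an error of at most $3\tau$. □

Call a check *close* if $|\mu|+sZ\ge2\tau-3s$. These will be the only checks that survive the screening step.

**Result 2** *Outside an event of probability at most $(k+1)e^{-\ell}$, the following holds on $G$. The close checks and the measurements in step 4 of the reference algorithm together fit within the budget.*

**Proof.** Condition on the past before a check, so that $w$ and $\mu$ are fixed. For every real $x$,

$$\Pr(sZ\ge x+3s)\ge e^{-3}\Pr(sZ\ge x).$$

Independently of $Z$, we have $|\mu+\sigma\xi|\ge|\mu|$ with probability at least $1/2$. A close check is therefore a rejection with conditional probability at least $e^{-3}/2>1/41$. Put

$$T=\tfrac1{100}I(\text{close})-I(\text{close and rejected}).$$

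Since $e^{1/100}\{1-(1-e^{-1})/41\}\le1$, we have $E(e^T\mid\text{past})\le1$. By Jensen's inequality, the same holds for $e^{aT}$ with $0\le a\le1$.

Markov's inequality shows that the sum of $T$ over all checks is at most $\ell$, except with probability $e^{-\ell}$. By Result 1, there are then at most $100(\ell+2d)$ close checks on $G$. With the at most $2d$ measurements in step 4, the total is at most $m$.

To verify (4), represent each vector by its coordinates in the Gram–Schmidt basis of $e_1,e_2,\ldots$. These coordinates are known when the vector is formed. For a check of $w$, let $\Xi=Tww^\top/4$, a $k\times k$ matrix. As $\|w\|^2/4\le1$, we have $E(e^\Xi\mid\text{past})\preceq I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+\Xi}\le\operatorname{tr}(e^Ae^\Xi)$ for symmetric matrices. Applied to one check at a time, it yields $E\operatorname{tr}\exp(\sum\Xi)\le k$. Hence $\sum\Xi\preceq\ell I$, except with probability $ke^{-\ell}$.

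The rejected vectors at each level are orthogonal, so $\sum_{\rm rejected}ww^\top\preceq4JI$. Therefore

$$\sum_{\rm close}ww^\top\preceq400(\ell+J)I .$$

The unit vectors measured in step 4 add at most $JI$. The total is at most $801\ell I=BI$. □

We now return to the actual algorithm.

**Theorem 1** *For every $(L,r)$-admissible analyst and every $\tau\ge(\ell+1)s$, the algorithm of Definition 2 satisfies*

$$\Pr\Big(\max_t|a_t-P_0f_t|>3\ell\tau\Big)\le\frac\delta2+\frac{C(d+\ell)\ell}{\sqrt n},\qquad d=\min(k,4r^2/\tau^2).$$

**Proof.** We may assume $d+1\le N$, since otherwise the bound is trivial.

*Replacing the generator.* Condition on the screening sample, the exponential variables and the analyst's seed. The functions $u_j=f_{w_j}/\sqrt{LB}$ passed to the generator, padded with zeros to length $m$, then form an adaptive design. We check (5).

For $a\in\mathbb R^m$ put $v=\sum_ja_jw_j$. Condition (4) implies $\|v\|^2\le B|a|^2$, so (2) gives $P_0(a^\top u)^2\le|a|^2$. Every measured vector is supported on rounds in which a measurement was made, and there are at most $m$ such rounds. Thus

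$$|f_v(x)|\le\sqrt m\,|v|\le\sqrt{mB}\,|a|,$$

which gives $|u(x)|^2\le m$. The budget enforces these bounds for all possible outputs of the generator.

By Lemma 1 we may therefore replace each measurement by $\theta(w)+\sigma\xi$, with new normal errors. This changes probabilities by at most $Cm\log m/\sqrt N\le C(d+\ell)\ell/\sqrt n$. Call the resulting procedure the *screened algorithm*.

*Removing the screen.* Attach one exponential variable and two normal variables to each pair $(t,i)$. Run the screened and the reference algorithms with these same variables and the same seed. Whether a variable is used is decided before its value is seen, so each algorithm has its correct law.

The reference run is independent of the screening sample. Condition on a reference run in $G$. By Result 1, each vector $w$ that it checks has at most $d+1$ nonzero coordinates. Hence $|f_w|\le2\sqrt{d+1}$ and $P_0f_w^2\le4L$. By Bernstein's inequality, except with probability $2kJe^{-\ell}$, all these vectors satisfy

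$$|\tilde Pf_w-\theta(w)|\le\sqrt{\frac{8L\ell}N}+\frac{3\ell\sqrt{d+1}}N\le s. \tag{10}$$

Suppose that $G$, (10) and the conclusion of Result 2 all hold. We show by induction over the checks that the two runs make the same decisions.

If the screened algorithm accepts in step 2, then the reference measurement satisfies

$$|Y(w)-b_i(w)|+sZ\le|\tilde Pf_w-b_i(w)|+2s+sZ<2\tau,$$

so the reference algorithm accepts too. If the screened algorithm proceeds to step 3, then (10) shows that the check is close. By Result 2 the budget permits this measurement and any that follows in step 4. The two algorithms then see the same values.

The answers therefore coincide, and Result 1 bounds their errors by $3J\tau\le3\ell\tau$. The excluded events have total probability at most

$$7kJe^{-\ell}\le14k^2\cdot\frac{\delta^2}{16k^2}\le\frac\delta2 .\qquad\square$$

## 5 Rates for adaptively chosen parameters.

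### 5.1 General smooth parameters under a rate condition on the initial density.

Run the algorithm with (3), and put $\nu_t=(\hat PD_t^2)^{1/2}$. If $\nu_t<r$, set $\epsilon_t=0$. Otherwise let $\bar a_t$ be $a_t$ truncated to $[-r\nu_t,r\nu_t]$, and set $\epsilon_t=\bar a_t/\nu_t^2$. The *sequentially targeted density* in round $t$ is

$$p_t^*=(1+\epsilon_tD_t)\,\hat p .$$

It lies in the linear submodel used by van der Laan and Rubin (2006). It is a density, since $|\epsilon_t|\le1$. The analyst may be shown $a_t$ and $p_t^*$ as well as the estimate $\Psi_t(p_t^*)$.

**Theorem 2** *Let $L\ge2$, $0<r\le1$, $0<\delta\le1/2$ and $\ell=2\log(4k/\delta)$, and suppose that $n\ge C\ell^4/\delta^2$. There is a threshold $\tau$, depending only on $(n,k,L,r,\delta)$, with the following property. For every $p_0\in\mathcal M(L,r)$ and every analyst who submits at most $k$ parameters that are smooth at $\hat p$, with probability at least $1-\delta$,*

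$$\max_t|\Psi_t(p_t^*)-\Psi_t(p_0)|\le C\ell^3\Big(\sqrt{\frac Ln}+\frac{r^2}\delta\Big).$$

**Proof.** For a large absolute constant $A$, take

$$\tau=(\ell+1)s+A\ell\,r\,n^{-1/4}\delta^{-1/2}.$$

Then $d\le4\delta\sqrt n/(A\ell)^2$. With the condition on $n$, the failure probability in Theorem 1 is at most $\delta$. We have $s\le C\ell\sqrt{L/n}$ and $2rn^{-1/4}\delta^{-1/2}\le n^{-1/2}+r^2/\delta$. So $3\ell\tau$ is at most the asserted bound.

It remains to pass to the substitution estimator. Recall that $|P_0D_t|\le r\nu_t$. If $\nu_t<r$, then (1) gives $|\Psi_t(\hat p)-\Psi_t(p_0)|\le2r^2$. Otherwise $p_t^*\le2\hat p$, $\chi(p_t^*)\le r$ and $P_t^*D_t=\bar a_t$. Applying (1) at $p_t^*$ and at $p_0$ gives

$$|\Psi_t(p_t^*)-\Psi_t(p_0)|\le|\bar a_t-P_0D_t|+2r^2\le|a_t-P_0D_t|+2r^2.\qquad\square$$

In particular, let $L$ be fixed and let $k$ grow polynomially in $n$. If $p_0\in\mathcal M(L,n^{-1/4})$ with probability tending to one over the data used to fit $\hat p$, then the largest of the $k$ errors is $O_P(n^{-1/2}\log^3n)$.

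### 5.2 An arbitrary starting density, or none.

When $k$ is moderate, the accuracy of $\hat p$ plays no role in the estimation of means.

**Theorem 3** *Let $0<\delta\le1/2$ and $\ell=2\log(4k/\delta)$, and suppose that $n\ge C(k+\ell)^2\ell^2/\delta^2$. An analyst adaptively chooses functions $f_1,\ldots,f_k$ with $|f_t|\le1$.*

*(a) Given $\hat p$ and $L$, there is a procedure such that, whenever $p_0\le L\hat p$, with probability at least $1-\delta$,*

$$\max_t|a_t-P_0f_t|\le C\ell^3\sqrt{L/n}.$$

*(b) If also $n\ge Ck^3\ell$, there is a procedure that uses no initial estimate and such that, for every distribution $P_0$, with probability at least $1-\delta$,*

$$\max_t|a_t-P_0f_t|\le C\ell^3/\sqrt n .$$

**Proof.** For (a), use the matrix $K$ in (3) and apply Theorem 1 with $r=\infty$ and $\tau=(\ell+1)s$.

For (b), divide half of the sample into $k$ batches, each of size at least $2k^2\ell$. In round $t$, use batch $t$ to estimate $Q_{tj}=P_0(f_tf_j)$ for $j\le t$ by the sample mean $\hat Q_{tj}$. Put $K=\hat Q+2I$, so that $K_{tt}\le3$.

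Batch $t$ is independent of $f_1,\ldots,f_t$. By Hoeffding's inequality, all entries of $\hat Q-Q$ are at most $1/k$ in absolute value, except with probability $2k^2e^{-\ell}=\delta^2/8$. In that case $K\succeq Q+I$, so (2) holds with $L=1$ and $r=\infty$.

Run the algorithm on the other half of the sample with $\tau=(\ell+1)s$, halting if $K\succeq I$ fails. For the analysis, regard the batches as part of the analyst's seed, and let the analyst stop just before $K\succeq Q+I$ would fail. This modified analyst is admissible. The run differs from the real one with probability at most $\delta^2/8$, and Theorem 1 completes the proof. □

For fixed $\delta$ and $k\ge2$, part (b) gives accuracy $\alpha$ from

$$n=O\big(\alpha^{-2}\log^6k+k^3\log k\big)$$

observations. This is smaller than $\sqrt k/\alpha^2$ by a power of $k$ whenever $\alpha\le k^{-\gamma}$ for a fixed $\gamma>5/4$.

## 6 Lower bounds, and comparison with estimating function based estimation.

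The first part of the next theorem shows that Theorem 2 is optimal up to logarithms. It is a standard argument of the kind used by Balakrishnan et al. (2023).

The second part concerns procedures that stay near the one-step estimate $\Psi_t(\hat p)+P_nD_t$. For a mean, this estimate is the sample mean. It solves the efficient influence curve equation, and it equals the targeted MLE. The guarantees in the second and third rows of the table are also obtained by staying near it. The proof adapts the fingerprinting approach of Nissim et al. (2018) and Lyu and Talwar (2025), using the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Theorem 4** *Let $\hat P$ be nonatomic, $L\ge2$ and $n^{-1/2}\le r\le1/2$.*

*(a) There is a single parameter, smooth at $\hat p$, for which every estimator errs by at least $(n^{-1/2}+r^2)/8$ with probability at least $1/3$ at some $p_0\in\mathcal M(L,r)$.*

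*(b) Let $nr^2\ge C$ and $k>(nr^2)^{2/3}$. Suppose that, for every $p_0\in\mathcal M(L,r)$ and every analyst, a procedure has probability at least $1/2$ of keeping all its answers within $\alpha$ of both $\Psi_t(p_0)$ and $\Psi_t(\hat p)+P_nD_t$. Then*

$$\alpha\ge c\,(r/n)^{1/3}.$$

*This holds even if only means are requested.*

**Proof.** Partition the sample space into $\kappa$ cells of equal $\hat P$-probability. Let $h_j$ equal $1$ on one half of cell $j$, $-1$ on the other half, and $0$ elsewhere. For $\beta\in[-r,r]^\kappa$, the density

$$p_\beta=\Big(1+\sum_j\beta_jh_j\Big)\hat p$$

belongs to $\mathcal M(L,r)$.

*(a)* Take $f$ with values $\pm1$ and $\hat Pf=0$, and let $\Psi(p)=Pf+\chi(p)^2$. Then $\Psi(\hat p)=0$.

At the density $\{1+f/(2\sqrt n)\}\hat p$, the parameter is at least $1/(2\sqrt n)$. The law of the sample is within total variation distance $\frac12(e^{1/4}-1)^{1/2}<1/3$ of $\hat P^n$.

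Next choose the cells so that $f$ is constant on each, and let the $\beta_j$ be independent and uniform on $\{-r,r\}$. Then $\Psi(p_\beta)=r^2$. The mixture law of the sample agrees with $\hat P^n$ wherever no two observations share a cell, so the two are within distance $n^2/\kappa$. Take $\kappa>3n^2$. The two-point testing bound, applied to the larger of the two separations, gives (a).

*(b)* Let $\kappa$ be a power of two with $(nr^2)^{2/3}/2<\kappa\le(nr^2)^{2/3}$, and let $H$ be a Hadamard matrix of order $\kappa$. The analyst first requests the means of the $\kappa$ functions $\sum_jH_{tj}h_j$. Their true values form the vector $H\beta/\kappa$.

Let $a$ be the vector of answers, let $\hat\beta$ be the projection of $H^\top a$ onto $[-r,r]^\kappa$, and put $\Delta=\hat\beta-\beta$. When the procedure succeeds, $|\Delta|\le\kappa\alpha$. The last request is the mean of

$$f=\frac1{8r}\sum_j\Delta_j\frac{h_j}{1+\beta_jh_j}.$$

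This function satisfies $|f|\le1/2$ and $P_\beta f=0$. So success implies $|P_nf|\le2\alpha$.

Give the $\beta_j/r$ independent priors with density proportional to $(1-x^2)^4$ on $[-1,1]$. Let $S^\pi$ and $S^O$ be the gradients in $\beta$ of the log prior and the log likelihood, and put $S=S^\pi+S^O$. Then

$$P_nf=\frac{\Delta^\top S^O}{8rn}.$$

The estimate $\hat\beta$ is a function of the sample and of the procedure's own randomness. Hence, with $\rho$ the joint density of $\beta$ and the sample, the variable $T=\Delta^\top S-\kappa$ satisfies $T\rho=\operatorname{div}_\beta(\Delta\rho)$. Integration by parts, in which the boundary terms vanish, gives $ET=0$ and

$$ET^2=-E\Delta^\top\nabla T=\kappa+E\Delta^\top(-\nabla S)\Delta .$$

The matrix $-\nabla S$ is diagonal. Its entries are nonnegative and have mean at most $C/r^2+2n/\kappa$. Since $|\Delta_j|\le2r$,

$$ET^2\le C(\kappa+nr^2)\le C\kappa^{3/2}.$$

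Also $E|S^\pi|^2\le C\kappa/r^2$. So for $nr^2$ large, with probability at least $4/5$, both $|T|\le\kappa/4$ and $|S^\pi|\le C\sqrt\kappa/r$ hold. This event meets the event of success.

Suppose that $\alpha\le c(r/n)^{1/3}$ with $c$ small. On the intersection of the two events,

$$|\Delta^\top S^\pi|\le C\kappa^{3/2}\alpha/r\le\kappa/4 .$$

Hence $\Delta^\top S^O\ge\kappa/2$, and

$$2\alpha\ge P_nf\ge\frac\kappa{16rn}\ge\frac1{32}(r/n)^{1/3}.$$

This is a contradiction if $c<1/64$. □

At $r=n^{-1/4}$, with $k>n^{1/3}$ and $k$ polynomial in $n$, part (b) gives $n^{-5/12}$, whereas Theorem 2 gives $n^{-1/2}\log^3n$. Against some analysts, therefore, a procedure with the optimal rate must depart from the solution of the efficient influence curve equation by a power of $n$ more than its own error.

## 7 Example: adaptively chosen subgroup effects and treatment rules.

Let $O=(W,A,Y)$ with $A$ and $Y$ binary. Write $g(a\mid W)$ for the treatment mechanism and $Q(a,W)=E(Y\mid A=a,W)$. For a function $h$ with $|h|\le1$, consider

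$$\Psi_h(p)=E_p\sum_{a=0}^1h(a,W)Q(a,W).$$

The choice $h(a,W)=I\{a=\pi(W)\}$ gives the value of a treatment rule $\pi$. The choice $h(a,W)=(2a-1)I(W\in V)$ gives the effect in a subgroup $V$, multiplied by the probability of $V$. No restriction is placed on the class of rules or subgroups.

Let the initial estimates satisfy $\eta\le\hat g,\hat Q\le1-\eta$, and put

$$f_h(O)=\frac{h(A,W)}{\hat g(A\mid W)}\{Y-\hat Q(A,W)\}+\sum_ah(a,W)\hat Q(a,W).$$

Then $|f_h|\le2+1/\eta$, and

$$Pf_h-\Psi_h(p)=\sum_aE_p\Big[h(a,W)\,\frac{g-\hat g}{\hat g}(a\mid W)\,(Q-\hat Q)(a,W)\Big]. \tag{11}$$

**No estimate of the covariate distribution.** Apply Theorem 3(b) to the rescaled functions $f_h$. At a fixed confidence level, for $k$ up to a constant times $(n/\log n)^{1/3}$, all $k$ errors are at most a constant depending on $\eta$ times

$$\frac{\log^3k}{\sqrt n}+\sum_a\|\hat g(a\mid\cdot)-g_0(a\mid\cdot)\|_{L_2(P_0)}\,\|\hat Q(a,\cdot)-Q_0(a,\cdot)\|_{L_2(P_0)} .$$

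Double robustness is thus retained. In a randomized trial with $\hat g=g_0$, the second term vanishes for every $\hat Q$.

**A known or estimated covariate distribution.** Combine a covariate density $\hat p_W$ with $\hat g$ and $\hat Q$ to form $\hat p$. For $p\le L\hat p$, let

$$\varepsilon(w)=\max_{a,y}|p(w,a,y)/\hat p(w,a,y)-1| .$$

Both $|g-\hat g|$ and $|Q-\hat Q|$ are at most $C\varepsilon(w)$. This is a direct calculation when $\varepsilon(w)\le1/2$, and it is trivial otherwise. Since $\int\varepsilon^2\hat p_W\le\chi(p)^2/\eta^2$, the right side of (11) is at most $CL\eta^{-3}\chi(p)^2$ in absolute value.

So a fixed multiple of every $\Psi_h$ is smooth at $\hat p$, with gradient the same multiple of $f_h-\Psi_h(\hat p)$. If $p_0\in\mathcal M(L,n^{-1/4})$, Theorem 2 estimates polynomially many adaptively chosen rule values and subgroup effects with maximal error $O_P(n^{-1/2}\log^3n)$.

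## 8 Discussion.

For smooth parameters and an initial density of known accuracy, we have determined the minimax cost of choosing the targets adaptively, up to logarithmic factors. At that resolution there is no cost. The estimator keeps the substitution principle and the hardest submodels of targeted maximum likelihood. It does not fit the fluctuation by the empirical score equation, and Theorem 4(b) shows that this change is necessary.

The results concern rates. We do not claim asymptotic normality or the efficient variance, the constants are large, and we have not optimized the power of the logarithm or the dependence on $\delta$. The gradients must be bounded. Theorem 2 requires a rate for the whole joint density, including the covariate distribution, while Theorem 3 drops this requirement at the price of a bound on $k$.

For linear parameters the term $r^2$ is not forced by a remainder, and two ranges are left open. With a dominating initial density, we do not know the optimal rate when both $r\gg n^{-1/4}$ and $k\gg\sqrt n$. With no initial density, we do not know how far beyond $k\approx n^{1/3}$ the nearly root-$n$ rate persists.
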